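# Setwise Coordinate Descent without Smoothness: The Gauss–Southwell Speedup for Nonsmooth and Inexact Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy coordinate selection can need far fewer iterations than random selection. In dual decentralized optimization, it tells an active node which neighbor to update with. Existing proofs of this speedup rely on smoothness, and Costantini, Liakopoulos, Mertikopoulos and Spyropoulos asked whether that assumption can be removed. We show that it can, at a logarithmic cost. Since the literal Gauss–Southwell rule may fail to converge, we construct a rule with memory that reads the same information and also changes one coordinate per iteration. On a single machine it minimizes any $G$-Lipschitz convex function of $E$ variables in $\tilde O(G^2\|\lambda^*\|_1^2/\varepsilon^2)$ iterations, against $O(EG^2\|\lambda^*\|_2^2/\varepsilon^2)$ for random selection and for error feedback. In high dimension this is optimal up to logarithms. The general theorem allows overlapping coordinate sets, asynchronous activations and inexact subgradients. It also recovers the linear Gauss–Southwell rate for nonsmooth functions lying between two quadratics. As an application, we obtain primal guarantees for decentralized problems that are neither smooth nor strongly convex.

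## 1 Introduction

Consider $n$ nodes of a connected graph that cooperate to solve

$$\underset{\theta\in\mathbb R^d}{\text{minimize}}\quad\sum_{i=1}^n f_i(\theta),\tag{1}$$

where $f_i$ is private to node $i$. The dual of (1) has one variable per edge, and an active node can reach only the variables on its own edges. Costantini et al. [1] call the resulting methods *setwise coordinate descent* (CD). Their algorithm SGS-CD applies the Gauss–Southwell (GS) rule within the active set, updating the coordinate with the largest partial derivative. This can be up to $N$ times faster than uniform selection, where $N$ is the size of the largest set.

Their analysis assumes strongly convex $f_i$, which makes the dual smooth. They close by pointing to a gap in CD theory that exists even on a single machine: *does the GS speedup survive without smoothness?*

The rule itself does not survive. For $F(\lambda)=2|\lambda_1|+|\lambda_2-1|$, an oracle can always return a subgradient whose first entry is $\pm2$, so $\lambda_2$ is never updated (see also [3]). Error feedback restores convergence, but its guarantee is the same as that of random selection [3, 4].

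We show that the speedup can still be obtained. Each worker runs mirror descent privately on its own set, and the shared vector follows the private iterates with one write per activation. The difficulty is the cost of following them. Approximating a displacement of $\ell_1$ length $r$ to accuracy $\varepsilon$ by sampling takes about $r^2/\varepsilon^2$ writes. A mirror step has length about $\varepsilon$, so $K$ steps could require $K^2$ writes.

We prove that, on a fixed convex function, the mean squared displacement over $K$ steps is only about $K\varepsilon^2$, for every $K$. Each time scale therefore costs one write per step, and logarithmically many scales suffice.

The contributions are the following.

- We introduce *Setwise Multiscale Gauss–Southwell CD* (SMGS-CD). Its rate requires only an upper bound on the growth of the objective around a minimizer, and oracle errors do not accumulate (Theorem 1).
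- We deduce the GS speedup for Lipschitz functions and for every growth exponent between 1 and 2 (Corollary 2). We also recover the linear rate of [1, 2], up to logarithms, without differentiability (Corollary 3).
- We show that the rates of Corollary 2 are optimal up to logarithms in high dimension, and that every oblivious selection rule can be slower by a factor of nearly $N$ (Theorem 4).
- We solve (1) for convex $f_i$ with bounded domains, using approximate local solves and the same communication per iteration as SGS-CD (Theorem 5).

## 2 Related work

Nutini et al. [2] explained the advantage of the GS rule through $\ell_1$ geometry. The analysis extends to matching pursuit [7], to setwise selection [1], and to smooth objectives with an $\ell_1$ penalty or box constraints [8]. All of these use the descent guaranteed by a smooth term. Coordinate subgradient methods [5, 6] avoid smoothness but sample coordinates at random, while smoothing [9] needs explicit structure in the objective.

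The closest results on greedy selection with black-box subgradients concern Top-1 compression with error feedback [3, 4]. They give $O(EG^2\|\lambda^*\|_2^2/\varepsilon^2)$ iterations. The matching lower bound in [3] is for a worst-case contractive compressor, so it does not constrain a rule designed together with the algorithm.

For nonsmooth Frank–Wolfe methods, Hazan and Kale [10] obtain $O(\varepsilon^{-4})$ iterations, and Thekumparampil et al. [11] obtain $O(\varepsilon^{-2})$ linear minimizations. The latter evaluate subgradients along an auxiliary sequence that generally changes in all coordinates. With unrestricted queries, an error of $\tilde O(1/T)$ is even possible for Euclidean-Lipschitz functions on the $\ell_1$ ball [12]. In our model, subgradients are available only at the coordinate iterates.

Several ingredients of the proof are borrowed:

- the $q$-norm mirror map [13], the Fenchel coupling [14] and Maurey's sampling argument [15];
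- the comparison of real and virtual iterates, as in error feedback [4];
- the use of earlier iterates as comparators, as in last-iterate analysis [16];
- dyadic time scales, as in private counting [17] and lazy updates for interior point methods [18].

Our growth assumption combines the slack of inexact oracles [19] with a quadratic upper bound at the optimum [20]. The new steps are the displacement bound for asynchronous workers and its use to control a tracker that makes one write per iteration.

## 3 Dual formulation and problem class

A vector $\lambda$ has $E$ coordinates $\lambda_\ell\in\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\|\lambda\|_q=(\sum_\ell|\lambda_\ell|^q)^{1/q}$. With $A$ the incidence matrix of the graph, acting blockwise, the dual of (1) is to minimize

$$F(\lambda)=\sum_{i=1}^n f_i^*\big((A\lambda)_i\big).\tag{2}$$

Node $i$ controls the set $\mathcal S_i$ of its incident edges.

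Until Section 6, $F$ is any finite convex function with minimum $F^*$, and $\mathcal S_1,\dots,\mathcal S_n$ are any nonempty sets covering $[E]$. Set $i$ belongs to worker $i$. Each set has at most $N$ elements, and each coordinate lies in at most $\chi$ sets. Thus $\chi=2$ for graphs, and $n=\chi=1$ for a single machine.

**Definition 1 (Setwise subgradient method).** At iteration $t$, an oracle that may depend on the past fixes $g^t$ such that

$$F(\mu)\ge F(\lambda^t)+\langle g^t,\mu-\lambda^t\rangle-\delta\qquad\text{for all }\mu.\tag{3}$$

An index $i_t$ is then drawn uniformly and independently from $[n]$. Worker $i_t$ reads the restriction $g^t_{\mathcal S_{i_t}}$ and changes at most one coordinate of $\lambda^t$ in its set.

The Set-Max norm of [1] is given by $\|g\|_{\rm SM}^2=\sum_i\|g_{\mathcal S_i}\|_\infty^2$. To describe its dual, consider tuples $x=(x_1,\dots,x_n)$ with $x_i$ supported on $\mathcal S_i$, and put

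$$\Sigma x=\sum_i x_i,\qquad \|x\|_{2,1}^2=\sum_i\|x_i\|_1^2,\qquad \|x\|_{2,\infty}^2=\sum_i\|x_i\|_\infty^2 .$$

**Lemma 1.** We have $\|v\|^*_{\rm SM}=\min\{\|x\|_{2,1}:\Sigma x=v\}$, and

$$\|v\|_2^2/\chi\le(\|v\|_{\rm SM}^*)^2\le N\|v\|_2^2.\tag{4}$$

*Proof.* The minimum defines a norm whose dual at $g$ is $\max_{\|x\|_{2,1}\le1}\langle g,\Sigma x\rangle=\|g\|_{\rm SM}$. Dualizing $\|g\|_2^2/N\le\|g\|_{\rm SM}^2\le\chi\|g\|_2^2$ gives (4). ∎

The following assumption replaces smoothness. We use the same $\delta\ge0$ here and in (3).

**Assumption 1 (Upper growth).** There are a minimizer $\lambda^*$, a constant $L>0$ and a seminorm $\|\cdot\|_\circ$ such that, for all $u,v$,

$$F(\lambda^*+v)-F^*\le\delta+\tfrac12\omega(v)^2,\qquad \omega(v):=\min\{\|v\|_\circ,\sqrt L\,\|v\|^*_{\rm SM}\},\tag{5}$$

$$\|u+v\|_\circ^2+\|u-v\|_\circ^2\le2\|u\|_\circ^2+2L\|v\|_1^2.\tag{6}$$

The algorithm does not need to know the seminorm.

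**Remark 1.** If $F(\lambda^*+v)-F^*\le\delta+\frac{L_2}{2}\|v\|_2^2$, the assumption holds with $L=\chi L_2$, by (4) and the parallelogram law. This covers smooth functions with $\delta=0$. It covers $G$-Lipschitz functions with any $\delta>0$ and $L_2=G^2/(2\delta)$.

For $n=d=1$, the constant $L$ is a coordinatewise quantity. Suppose $F(\lambda)=\phi(B\lambda)$, where $\phi$ is $G$-Lipschitz and $B$ has unit columns. Taking $\|v\|_\circ^2=L\|Bv\|_2^2$ gives $L=G^2/(2\delta)$, however correlated the columns are.

Define $\rho^t=\langle g^t,\lambda^t-\lambda^*\rangle+2\delta$.

**Lemma 2.** Under Assumption 1, for all $v$,

$$F(\lambda^t)-F^*\le\rho^t,\qquad|\langle g^t,v\rangle|\le\sqrt{2\rho^t}\,\omega(v),\qquad\|g^t\|_{\rm SM}^2\le2L\rho^t.\tag{7}$$

Moreover, for fixed $u$ and a random vector $\xi$ with mean zero,

$$\mathbb E\|u+\xi\|_\circ^2\le\|u\|_\circ^2+2L\,\mathbb E\|\xi\|_1^2.\tag{8}$$

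*Proof.* Taking $\mu=\lambda^*+v$ in (3) and applying (5) gives

$$F(\lambda^t)-F^*+\langle g^t,v\rangle\le\rho^t+\tfrac12\omega(v)^2.$$

Set $v=0$ for the first claim. For the second, drop the nonnegative gap and optimize over real multiples of $v$. The third follows by duality. For (8), take expectations in (6) and use Jensen's inequality $\mathbb E\|u-\xi\|_\circ^2\ge\|u\|_\circ^2$. ∎

## 4 Setwise Multiscale Gauss–Southwell CD (SMGS-CD)

### 4.1 The algorithm

Fix a horizon $T\ge2$ and define

$$q=2+2\ln N,\qquad\kappa=e(q-1),\qquad P=\lceil2\log_2T\rceil,\qquad\Gamma=10^4\kappa P^2 .$$

Thus $\Gamma=O(\log(2N)\log^2T)$.

On vectors supported on $\mathcal S_i$, let $h(s)=\frac12\|s\|_q^2$. The entries of $\nabla h(s)$ have magnitudes proportional to $|s_\ell|^{q-1}$. Hence $\nabla h$ is a softened GS choice, which we apply to the accumulated subgradient.

For $v\ne0$, let $Q(v)$ be the following random vector with one nonzero coordinate. Choose $\ell$ with probability $|v_\ell|/\|v\|_1$ and give that coordinate the value $\|v\|_1v_\ell/|v_\ell|$. Set $Q(0)=0$. Then $\mathbb EQ(v)=v$ and $\|Q(v)\|_1=\|v\|_1$.

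Each worker counts its own activations by $k=0,1,\dots$ and groups them into rounds of length $2P$. We omit the worker index when discussing one worker. Its private iterates are $x_k$, with $x_k=0$ for $k\le0$. For integers $r$ and scales $0\le j<P$, let

$$u_r=\frac1{2P}\sum_{a=2P(r-1)}^{2Pr-1}x_a,\qquad c_{j,r}=2^{-j-1}(u_r-u_{r-2^j}).\tag{9}$$

These vectors are known when round $r$ starts, and they vanish for $r\le0$.

> **Algorithm 1: SMGS-CD at worker $i$**
>
> Input: stepsize $\eta$ and horizon $T$. Initialize $k=0$ and $s_0=0$. On each activation:
>
> 1. Read $g_{\mathcal S_i}$. Write $k=2Pr+2j+b$, with $0\le j<P$ and $b\in\{0,1\}$.
> 2. If $b=0$, draw and store $w_{j,r}=Q(c_{j,r})$, and set $\lambda\leftarrow\lambda+w_{j,r}$.
> 3. If $b=1$ and $r\ge2^j$, set $\lambda\leftarrow\lambda-w_{j,r-2^j}$.
> 4. Set $s_{k+1}=s_k-\eta g_{\mathcal S_i}$ and $x_{k+1}=\nabla h(s_{k+1})$. Increase $k$ by one.

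A write at scale $j$ is thus withdrawn $2^j$ rounds later. The updates use neither function values nor a common clock.

For the analysis, translate the problem so that $\lambda^0=0$. Let $k_i(t)$ count the activations of worker $i$ before iteration $t$. Superscripts denote global time, so $x_i^t=x_{i,k_i(t)}$. Write

$$\operatorname{av}[Z^t]=\frac1T\sum_{t=0}^{T-1}\mathbb EZ^t,$$

and set

$$R=\|\lambda^*\|_{\rm SM}^*,\qquad\varrho=\operatorname{av}[\rho^t],\qquad\tau=\kappa\eta L,\qquad\Delta=\frac{nR^2}{\eta T}+\delta .$$

Vectors satisfying (3) are bounded when $\lambda^t$ ranges over a bounded set. By induction on $t$, all expectations below are finite.

We will pass between local and global time as follows. Suppose $Z_{i,k_i(t)}$ is determined before $i_t$ is drawn. Conditioning on the past at each iteration gives

$$\operatorname{av}\Big[\sum_iZ_{i,k_i(t)}\Big]=\frac nT\,\mathbb E\sum_i\sum_{0\le k<k_i(T)}Z_{i,k}.\tag{10}$$

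### 4.2 Following a path with one write per activation

Let $\mathcal I_k$ be the set of pairs $(j,r)$ written but not withdrawn during a worker's first $k$ activations. That worker's total contribution to $\lambda$ is $x_k+\beta_k+\nu_k$, where

$$\beta_k=\sum_{(j,r)\in\mathcal I_k}c_{j,r}-x_k,\qquad\nu_k=\sum_{(j,r)\in\mathcal I_k}(w_{j,r}-c_{j,r}).$$

The first is a lag error and the second is sampling noise. Also put $Y_k=\sum_{(j,r)\in\mathcal I_k}\|c_{j,r}\|_1^2$ and $K_j=2P\,2^j$.

**Lemma 3.** Fix any path $(x_k)$ with $x_k=0$ for $k\le0$, and any $\bar k\le T$. Let

$$W_K=\frac1K\sum_{0\le k<\bar k}\|x_k-x_{k-K}\|_1^2 .$$

Then

$$\sum_{0\le k<\bar k}Y_k\le P\sum_{j<P}W_{K_j},\qquad\sum_{0\le k<\bar k}\|\beta_k\|_1^2\le25P^4W_1.$$

*Proof.* Jensen's inequality applied to (9) gives

$$\sum_{r:\,2Pr<\bar k}\|c_{j,r}\|_1^2\le4^{-j-1}\frac{K_j}{2P}W_{K_j}=2^{-j-2}W_{K_j}.\tag{11}$$

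A pair $(j,r)$ belongs to $\mathcal I_k$ for $K_j+1\le4P2^j$ values of $k$, all larger than $2Pr$. This proves the first bound.

For the second, let $\bar u_r^j=2^{-j}\sum_{r-2^j<a\le r}u_a$. At the end of round $r$, the pairs present at scale $j$ have means summing to

$$\sum_{r-2^j<a\le r}c_{j,a}=\tfrac12\big(\bar u^j_r-\bar u^j_{r-2^j}\big)=\bar u_r^j-\bar u_r^{j+1}.$$

The sum over $j$ telescopes to $u_r-\bar u_r^P$. During round $r$, the set $\mathcal I_k$ differs from its end-of-round value only in pairs $(j,r)$ and $(j,r-2^j)$. Hence, with $r=\lfloor k/(2P)\rfloor$,

$$\|\beta_k\|_1\le\|u_r-x_k\|_1+\|\bar u_r^P\|_1+\sum_{j<P}\big(\|c_{j,r}\|_1+\|c_{j,r-2^j}\|_1\big).$$

We bound the Euclidean norm of each term as a sequence in $0\le k<\bar k$.

- The first term is at most $\sum_{k-4P<a\le k}\|x_a-x_{a-1}\|_1$. Its norm is at most $4P\sqrt{W_1}$.
- Every $x_a$ with $a<\bar k$ satisfies $\|x_a\|_1\le\sqrt{TW_1}$, and $\bar u_r^P$ has at most $T$ nonzero summands. The second term therefore has norm at most $2^{-P}T^2\sqrt{W_1}\le\sqrt{W_1}$.
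- Cauchy–Schwarz gives $W_K\le KW_1$, and each round contains $2P$ values of $k$. By (11), each of the remaining $2P$ terms has squared norm at most $2P\cdot2^{-j-2}K_jW_1=P^2W_1$.

Since $P\ge2$, the sum of these norms is at most $(4P+1+2P^2)\sqrt{W_1}\le5P^2\sqrt{W_1}$. ∎

In global time we have $\lambda^t=\Sigma(x^t+\beta^t+\nu^t)$. Define the tracking error and its mean square by

$$e^t=\big(L\|\beta^t\|_{2,1}^2+\|\Sigma\nu^t\|_\circ^2\big)^{1/2},\qquad\Xi=\operatorname{av}[(e^t)^2].$$

Applying (7) separately to $\Sigma\beta^{t'}$ and $\Sigma\nu^{t'}$, and using Lemma 1, gives for all $t,t'$

$$|\langle g^t,\lambda^{t'}-\Sigma x^{t'}\rangle|\le2\sqrt{\rho^t}\,e^{t'}.\tag{12}$$

Finally, define the normalized displacement over $K$ local steps:

$$V_K=\frac1K\operatorname{av}\Big[\sum_i\|x_{i,k_i(t)}-x_{i,k_i(t)-K}\|_1^2\Big].$$

**Lemma 4.** We have $\Xi\le8P^2L\max_{j<P}V_{K_j}+25P^4LV_1$.

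*Proof.* Fix $t$ and condition on the entire activation sequence. The pairs present at time $t$ are then deterministic. In order of creation, their errors $w-c$ are martingale differences, because $c$ is determined before the fresh draw of $Q(c)$. Also $\|w-c\|_1\le2\|c\|_1$. Iterating (8) gives

$$\mathbb E\|\Sigma\nu^t\|_\circ^2\le8L\,\mathbb E\sum_iY_{i,k_i(t)}.$$

Apply Lemma 3 to each worker with $\bar k=k_i(T)$, and convert both sides using (10). ∎

### 4.3 Displacement of the private iterates

The triangle inequality gives only $V_K\le KV_1$. We now prove a bound that does not depend on $K$. Let

$$\Phi(u,s)=h^*(u)+h(s)-\langle s,u\rangle$$

be the Fenchel coupling. It is convex in $u$ and vanishes at $u=\nabla h(s)$.

**Fact 1.** The map $\nabla h$ is $\kappa$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. For vectors supported on $\mathcal S_i$,

$$\Phi(u,0)\le\tfrac12\|u\|_1^2,\qquad\Phi(u,s)\ge\tfrac1{2\kappa}\|u-\nabla h(s)\|_1^2,$$

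$$\Phi(u,s-\eta g)\le\Phi(u,s)+\eta\langle g,u-\nabla h(s)\rangle+\tfrac{\kappa\eta^2}{2}\|g\|_\infty^2 .$$

*Proof.* For $s\ne0$, differentiation and Hölder's inequality give

$$\nabla^2h(s)[v,v]\le(q-1)\|s\|_q^{2-q}\sum_\ell|s_\ell|^{q-2}|v_\ell|^2\le(q-1)\|v\|_q^2\le\kappa\|v\|_\infty^2,$$

since $N^{2/q}\le e$. As $h$ is convex and $C^1$, this yields the Lipschitz bound and

$$h(s+v)\le h(s)+\langle\nabla h(s),v\rangle+\tfrac\kappa2\|v\|_\infty^2.\tag{13}$$

The first inequality follows from $h\ge\frac12\|\cdot\|_\infty^2$. For the second, insert (13) into $\Phi(u,s)=\sup_v\{\langle v,u\rangle-h(s+v)+h(s)\}$. The third is (13) with $v=-\eta g$. ∎

By the Lipschitz bound, iteration $t$ moves the active private iterate by at most $\kappa\eta\|g^t_{\mathcal S_{i_t}}\|_\infty$ in $\ell_1$. Together with (10) and (7), this gives

$$LV_1\le L\kappa^2\eta^2\operatorname{av}[\|g^t\|_{\rm SM}^2]\le2\tau^2\varrho.\tag{14}$$

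By Lemma 1, choose $x^*$ with $\Sigma x^*=\lambda^*$ and $\|x^*\|_{2,1}=R$. For $\alpha\in[0,1]$, define a moving comparator, used only in the analysis:

$$m_{i,0}=x_i^*,\qquad m_{i,k+1}=(1-\alpha)m_{i,k}+\alpha x_{i,k}.$$

Put $\Phi^t=\sum_i\Phi(m_i^t,s_i^t)$ and $J=\operatorname{av}[\langle g^t,\Sigma(m^t-x^t)\rangle]$.

**Lemma 5.** For every $\alpha\in[0,1]$,

$$\alpha\operatorname{av}[\Phi^t]+\frac nT\mathbb E\Phi^T\le\frac{nR^2}{2T}+\eta(1-\alpha)J+\eta\tau\varrho.\tag{15}$$

*Proof.* Suppose $i_t=i$. Convexity gives $\Phi(m_i^{t+1},s_i^t)\le(1-\alpha)\Phi(m_i^t,s_i^t)$, and $m_i^{t+1}-x_i^t=(1-\alpha)(m_i^t-x_i^t)$. Apply Fact 1 with $u=m_i^{t+1}$, average over $i$, and use (7):

$$\mathbb E[\Phi^{t+1}\mid\text{past}]\le\Big(1-\frac\alpha n\Big)\Phi^t+\frac{\eta(1-\alpha)}n\langle g^t,\Sigma(m^t-x^t)\rangle+\frac{\eta\tau}n\rho^t .$$

Sum over $t$ and use $\Phi^0\le R^2/2$. ∎

**Lemma 6 (Displacement at every scale).** For every integer $K\ge1$,

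$$LV_K\le39\tau\Delta+144\tau\sqrt{\varrho\,\Xi}+612\tau^2\varrho.$$

*Proof.* Take $\alpha=1/K$ and let $U=\alpha\operatorname{av}[\|x^t-m^t\|_{2,1}^2]$.

*Step 1: comparison with averages in global time.* Different workers average over different instants, so convexity cannot be applied directly to $\Sigma m^t$. Put $\bar\alpha=\alpha/n$ and $\pi_{t,t'}=\bar\alpha(1-\bar\alpha)^{t-1-t'}$ for $0\le t'<t$. All row and column sums of $\pi$ are at most one. Define the convex combinations

$$\bar\lambda^t=(1-\bar\alpha)^t\lambda^*+\sum_{t'<t}\pi_{t,t'}\lambda^{t'},\qquad\bar m^t=(1-\bar\alpha)^t\lambda^*+\sum_{t'<t}\pi_{t,t'}\Sigma x^{t'}.$$

With $z^t=\Sigma m^t-\bar m^t$, we have

$$\Sigma(m^t-x^t)=(\bar\lambda^t-\lambda^t)+(\lambda^t-\Sigma x^t)+(\bar m^t-\bar\lambda^t)+z^t.$$

We bound the contribution of each term to $J$.

For the first term, (3) and convexity give

$$\langle g^t,\bar\lambda^t-\lambda^t\rangle\le\sum_{t'<t}\pi_{t,t'}\big(F(\lambda^{t'})-F^*\big)-\big(F(\lambda^t)-F^*\big)+\delta.$$

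The gaps are nonnegative and the column sums are at most one. Averaging over $t$ therefore leaves at most $\delta$.

The second and third terms each contribute at most $2\sqrt{\varrho\,\Xi}$, by (12) and Cauchy–Schwarz. For the third, we use both the row and column bounds on $\pi$.

For the fourth term, $z^0=0$ and $z^{t+1}=(1-\bar\alpha)z^t+\xi^t$, where

$$\xi^t=\alpha(x_{i_t}^t-m_{i_t}^t)-\bar\alpha\,\Sigma(x^t-m^t).$$

Given the past, $\xi^t$ has mean zero, and the mean of $\|\xi^t\|_1^2$ is at most $4\alpha\bar\alpha\|x^t-m^t\|_{2,1}^2$. By (8),

$$\mathbb E\|z^{t+1}\|_\circ^2\le(1-\bar\alpha)\mathbb E\|z^t\|_\circ^2+8L\alpha\bar\alpha\,\mathbb E\|x^t-m^t\|_{2,1}^2 .$$

Summing gives $\operatorname{av}[\|z^t\|_\circ^2]\le8LU$. By (7), this term contributes at most $4\sqrt{\varrho LU}$. Altogether,

$$J\le\delta+4\sqrt{\varrho\,\Xi}+4\sqrt{\varrho LU}.$$

*Step 2: distance to the comparator.* Fact 1 gives $U\le2\kappa\alpha\operatorname{av}[\Phi^t]$. Substituting the bound on $J$ into (15), we obtain

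$$LU\le2\tau\Delta+8\tau\sqrt{\varrho\,\Xi}+8\tau\sqrt{\varrho LU}+2\tau^2\varrho.$$

Since $8\tau\sqrt{\varrho LU}\le LU/2+32\tau^2\varrho$, it follows that

$$LU\le4\tau\Delta+16\tau\sqrt{\varrho\,\Xi}+68\tau^2\varrho.\tag{16}$$

*Step 3: displacement over a window.* Fix worker $i$. Let $d_k=\|x_k-m_k\|_1$ and $k'=\max\{k-K,0\}$, so that $x_{k-K}=x_{k'}$. Since $\|m_{a+1}-m_a\|_1=d_a/K$,

$$\|x_k-x_{k-K}\|_1\le d_k+d_{k'}+\frac1K\sum_{k'\le a<k}d_a.$$

Square and sum over $0\le k<k_i(T)$. Using $d_0=\|x_i^*\|_1$, we get

$$\sum_k\|x_k-x_{k-K}\|_1^2\le9\sum_kd_k^2+3K\|x_i^*\|_1^2.$$

By (10), $V_K\le9U+3nR^2/T$. Now apply (16) and $LnR^2/T\le\tau\Delta$. ∎

### 4.4 Convergence rate

Lemma 4 bounds the tracking error by the displacements, and Lemma 6 bounds the displacements by the tracking error. For a small enough stepsize, the two bounds combine.

**Theorem 1 (Rate of SMGS-CD).** Under Assumption 1, SMGS-CD with $\eta=1/(\Gamma L)$ satisfies

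$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[F(\lambda^t)-F^*\big]\le\frac{4\Gamma nL\,(\|\lambda^0-\lambda^*\|^*_{\rm SM})^2}{T}+4\delta .$$

More precisely, $\varrho\le4\Delta$. For $\alpha=0$ we also have $\mathbb E\Phi^T\le3\eta T\Delta/n$.

*Proof.* Put $\zeta=\tau P^2=10^{-4}$. Lemmas 4 and 6, inequality (14) and $P\ge2$ give

$$\Xi\le312\zeta\Delta+1152\zeta\sqrt{\varrho\,\Xi}+1274\zeta^2\varrho.$$

The middle term is at most $\Xi/2+(1152\zeta)^2\varrho/2$. Hence

$$\Xi\le624\zeta\Delta+(1200\zeta)^2\varrho\le\Delta/16+0.015\varrho.$$

Now take $\alpha=0$ in (15), so that $\Sigma m^t=\lambda^*$. By (12), $\varrho\le2\delta-J+2\sqrt{\varrho\,\Xi}$. Therefore

$$\varrho+\frac n{\eta T}\mathbb E\Phi^T\le2\Delta+\tau\varrho+2\sqrt{\varrho\,\Xi}\le2\Delta+\Big(\tau+\frac14\Big)\varrho+4\Xi\le\frac94\Delta+\frac13\varrho.$$

Both refined bounds follow, and (7) gives the rate. ∎

The bound applies to a uniformly chosen iterate and, by convexity, to the average iterate $\hat\lambda=\frac1T\sum_{t<T}\lambda^t$.

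## 5 Speedup and optimality

### 5.1 Lipschitz and intermediate growth

**Corollary 2.** Suppose $F(\lambda^*+v)-F^*\le H\|v\|_2^p$ for all $v$, where $1\le p\le2$. Suppose the subgradients are exact and $\|\lambda^0-\lambda^*\|_{\rm SM}^*\le\bar R$. With a suitable stepsize,

$$\mathbb EF(\hat\lambda)-F^*\le12H\Big(\frac{\Gamma\chi n\bar R^2}{T}\Big)^{p/2}.$$

*Proof.* For $y\ge0$ and $r>0$, we have $y^p\le r^p+r^{p-2}y^2$. By Remark 1, Assumption 1 holds with $\delta=Hr^p$ and $L=2\chi Hr^{p-2}$. Apply Theorem 1 with $r^2=\Gamma\chi n\bar R^2/T$. ∎

A $G$-Lipschitz function has $p=1$ and $H=G$. Starting from zero, the iteration counts for accuracy $\varepsilon$ are as follows.

| Method | Iterations |
|---|---|
| Uniform coordinate subgradient [5] | $O(EG^2\lVert\lambda^*\rVert_2^2/\varepsilon^2)$ |
| Top-1 with error feedback [3, 4] | $O(EG^2\lVert\lambda^*\rVert_2^2/\varepsilon^2)$ |
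| SMGS-CD, one set | $\tilde O(G^2\lVert\lambda^*\rVert_1^2/\varepsilon^2)$ |
| SMGS-CD, $n$ sets | $\tilde O(\chi nG^2(\lVert\lambda^*\rVert_{\rm SM}^*)^2/\varepsilon^2)$ |

For one set, or for a regular graph, $E=nN/\chi$ with $\chi\le2$. By (4), the improvement over the uniform bound then ranges from $1$ to $N$, up to constants and logarithms. This is the range established for smooth functions in [1, 2].

### 5.2 Linear convergence without differentiability

**Corollary 3.** Let $\mathcal X^*$ be a nonempty closed set of minimizers, each satisfying Assumption 1 with the same $L$ and $\delta$. Suppose that, for all $\lambda$,

$$F(\lambda)-F^*\ge\frac\sigma2\min_{\lambda^*\in\mathcal X^*}(\|\lambda-\lambda^*\|_{\rm SM}^*)^2.$$

Choose $T\ge2$ with $T\ge16\Gamma nL/\sigma$. In each stage, reset the workers' private states and run SMGS-CD from the current point. Stop the stage after an independent uniform number of iterations in $\{0,\dots,T-1\}$. After $S$ stages,

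$$\mathbb EF(\lambda)-F^*\le2^{-S}\big(F(\lambda^0)-F^*\big)+8\delta.$$

*Proof.* Suppose a stage starts with gap $y$. The nearest point of $\mathcal X^*$ is at squared distance at most $2y/\sigma$. By Theorem 1, the expected final gap is at most $y/2+4\delta$. Iterate. ∎

For $\delta=0$, the gap halves every $\tilde O(nL/\sigma)$ iterations. This matches, up to logarithms, the factor $1-\sigma_{\rm SM}/(Ln)$ of [1]. The corollary also applies to nondifferentiable functions, such as a finite maximum of positive definite quadratic forms centered at $\lambda^*$. Restarting requires the workers to know when a stage ends.

### 5.3 Lower bounds

Call a method *oblivious* if the law of its sequence of selected coordinates does not depend on $F$. Its step lengths may be arbitrary. The next result uses the standard sparsity argument.

**Theorem 4 (Limits of coordinate selection).** Take $n$ disjoint sets of size $N$, with $d=1$, $\lambda^0=0$ and $n\le T\le nN/2$. Let $\lambda$ be any linear combination of $\lambda^0,\dots,\lambda^T$. Fix $R,H>0$ and $1\le p\le2$. Each statement below holds for some $\lambda^*$ with $\|\lambda^*\|_{\rm SM}^*=R$.

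1. For $F=H\|\cdot-\lambda^*\|_2^p$, every setwise method has $F(\lambda)\ge H\big(nR^2/(6T)\big)^{p/2}$.
2. For $F=H\|\cdot-\lambda^*\|_2^p$, any given oblivious method has $\mathbb EF(\lambda)\ge HR^p/2$.
3. For $n=1$ and $F=\|\cdot-\lambda^*\|_1$, every method has $F(\lambda)\ge R/2$.

*Proof.* The vector $\lambda$ is supported on at most $T$ selected coordinates.

For 1, let $k=\lceil2T/n\rceil\le\min\{N,3T/n\}$. Give $\lambda^*$ exactly $k$ nonzero entries in each set, all equal to $R/(k\sqrt n)$. At least half of them are missed, so $\|\lambda-\lambda^*\|_2^2\ge R^2/(2k)\ge nR^2/(6T)$.

For 2, put one entry $R/\sqrt n$ at a uniformly random position in each set. The fraction $Z$ of these positions that is missed has $\mathbb EZ\ge1-T/(nN)\ge1/2$. Moreover $F(\lambda)\ge HR^pZ^{p/2}\ge HR^pZ$. Some fixed placement therefore satisfies the claim.

For 3, take every entry of $\lambda^*$ equal to $R/N$. ∎

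Part 1 shows that Corollary 2 is optimal up to logarithms in this range of $T$. By part 2, reaching error $HR^p/4$ takes an oblivious method more than $nN/2$ iterations, while SMGS-CD needs $O(n\Gamma)$. Part 3 shows that condition (6) cannot simply be dropped: a bound on the individual subgradient entries does not suffice.

## 6 Decentralized optimization without strong convexity

Return to (1) and (2), on a connected graph with $n\ge2$. Let each $f_i$ be closed, proper and convex, with domain in $\{|\theta|\le D\}$. Assume that a solution $\theta^*$ has multipliers $b_i\in\partial f_i(\theta^*)$ satisfying

$$\sum_ib_i=0,\qquad\frac1n\sum_i|b_i|^2\le B^2,$$

where $B,D>0$. Write $\mathrm{OPT}=\sum_if_i(\theta^*)$. The graph enters through

$$\gamma=\min_{\theta\ne0,\ \sum_i\theta_i=0}\frac{\sum_i\max_{j\sim i}|\theta_i-\theta_j|^2}{\sum_i|\theta_i|^2},$$

whose numerator is $\|A^\top\theta\|_{\rm SM}^2$. For $d=1$ this is the constant $\lambda_\infty$ of Bobkov, Houdré and Tetali [21]. The same quotient appears in the analysis of greedy gossip [22].

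Node $i$ stores an approximate maximizer $\theta_i^t$ of $\langle(A\lambda^t)_i,\theta\rangle-f_i(\theta)$, and we use $g^t=A^\top\theta^t$. An active node receives its neighbors' stored vectors and sends one coordinate change to one neighbor. Only these two nodes solve their subproblems again. The communication per iteration is therefore that of SGS-CD.

**Theorem 5 (Decentralized rate).** Set

$$\varepsilon=DB\sqrt{\frac{2\Gamma n}{\gamma T}},\qquad\eta=\frac{\varepsilon}{2\Gamma D^2}.$$

Run SMGS-CD from $\lambda^0=0$, solving each local subproblem to additive accuracy $\varepsilon$. Let $\hat\theta_i=\frac1T\sum_{t<T}\theta_i^t$ and $\hat\theta_{\rm av}=\frac1n\sum_i\hat\theta_i$. Then

$$\frac1n\,\mathbb E\Big|\sum_if_i(\hat\theta_i)-\mathrm{OPT}\Big|\le14\varepsilon,\qquad\frac1n\,\mathbb E\sum_i|\hat\theta_i-\hat\theta_{\rm av}|^2\le\frac{36\varepsilon^2}{B^2}.$$

*Proof.* *A dual solution.* Put $\bar R=B\sqrt{n/\gamma}$. The functional $A^\top\theta\mapsto\langle b,\theta\rangle$ is well defined, since the graph is connected and $\sum_ib_i=0$. By the definition of $\gamma$, its norm with respect to $\|\cdot\|_{\rm SM}$ is at most $\bar R$. Hahn–Banach gives $\lambda^*$ with $A\lambda^*=b$ and $\|\lambda^*\|_{\rm SM}^*\le\bar R$. Fenchel's inequality gives $F\ge-\mathrm{OPT}$, with equality at $\lambda^*$.

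*The hypotheses of Theorem 1.* The local accuracy implies (3) with $\delta=n\varepsilon$. Each $f_i^*$ is $D$-Lipschitz, so

$$F(\lambda^*+v)-F^*\le D\|Av\|_1\le\delta+\frac{D^2\|Av\|_1^2}{4\delta}.$$

We also have

$$\|Av\|_1\le\sqrt n\|Av\|_2,\qquad\|Av\|_1\le2\|v\|_1\le2\sqrt n\|v\|_{\rm SM}^*,\qquad\|Av\|_2\le\sqrt2\|v\|_1.$$

Thus Assumption 1 holds with $\|v\|_\circ^2=\frac{D^2}{2\varepsilon}\|Av\|_2^2$ and $L=2D^2/\varepsilon$. Our parameters satisfy $\eta=1/(\Gamma L)$ and $\varepsilon\eta T=\bar R^2$, so $\Delta\le2n\varepsilon$. Theorem 1 yields

$$\varrho\le8n\varepsilon,\qquad\mathbb E\Phi^T\le6\bar R^2.$$

*Consensus.* The definition of $\Phi$ gives

$$\Phi^T\ge\tfrac12\|s^T\|_{2,\infty}^2-\bar R\|s^T\|_{2,\infty}\ge\tfrac14\|s^T\|_{2,\infty}^2-\bar R^2.$$

Hence $\mathbb E\|s^T\|_{2,\infty}^2\le28\bar R^2$. With $\hat g=A^\top\hat\theta$, write

$$-s_i^T=\frac{\eta T}n\hat g_{\mathcal S_i}+\eta M_i,\qquad M_i=\sum_{t<T}\Big(\mathbf 1_{\{i_t=i\}}-\frac1n\Big)g^t_{\mathcal S_i}.$$

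Each $M_i$ is a sum of martingale differences. Applying (13) to its increments, and then (7), gives

$$\eta^2\mathbb E\|M\|_{2,\infty}^2\le\frac{2\tau\eta T\varrho}{n}\le16\tau\bar R^2\le\bar R^2/4.$$

Since $\sqrt{28}+\frac12\le6$, the triangle inequality yields

$$\bar R\,\big(\mathbb E\|\hat g\|_{\rm SM}^2\big)^{1/2}\le6n\varepsilon.\tag{17}$$

The consensus bound follows from $\sum_i|\hat\theta_i-\hat\theta_{\rm av}|^2\le\|\hat g\|_{\rm SM}^2/\gamma$.

*Objective value.* The local accuracy gives

$$\sum_if_i(\theta_i^t)\le\langle g^t,\lambda^t\rangle-F(\lambda^t)+\delta\le\mathrm{OPT}+\rho^t+\langle g^t,\lambda^*\rangle.$$

Average over $t$ and use convexity. In the other direction, $b_i\in\partial f_i(\theta^*)$ implies $\sum_if_i(\hat\theta_i)\ge\mathrm{OPT}+\langle\hat g,\lambda^*\rangle$. By (17), the expected absolute error is at most $\varrho+\bar R\,\mathbb E\|\hat g\|_{\rm SM}\le14n\varepsilon$. ∎

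**Remark 2.** Replacing the maximum over neighbors in $\gamma$ by their average gives the spectral gap $\gamma_U$ of uniform selection, and $\gamma_U\le\gamma\le N\gamma_U$. The upper order is attained by two copies of $K_N$, $N\ge2$, joined by a perfect matching. There $\gamma_U=4/N$. Bounding each maximum below by an average that puts weight $1/2$ on the matching edge shows that $\gamma\ge1$.

**Remark 3.** Nodes that can solve regularized subproblems can smooth (2) themselves, and synchronous methods then achieve a better dependence on $\varepsilon$ [23, 24]. Theorem 5 keeps the unregularized local oracle and the single-edge updates of [1]. Its output averages require the global iteration count, although its updates do not.

## 7 Discussion and Conclusion

The GS speedup does not require smoothness. An upper bound on growth around a minimizer is enough, provided the selection rule may use memory. The proof replaces per-iteration descent by a displacement bound that holds at all time scales.

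The results concern orders of complexity. The constant in $\Gamma$ has not been optimized, and we report no experiments. Each worker stores its past round averages and outstanding writes, and the stepsize depends on the horizon and on problem parameters.

Two questions remain open. The first is whether the factor $\log(2N)\log^2T$ can be removed. The second is the optimal rate for $T>nN/2$, where the upper bounds still hold but the sparsity argument of Theorem 4 no longer applies.
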